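# The worst-case sizes of BDDs and ZDDs for matroids of bounded pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emoto, Iwamasa, and Minato showed that partition and nested matroids of pathwidth $k$ have binary decision diagrams (BDDs) and zero-suppressed binary decision diagrams (ZDDs) of width at most $k+1$. We ask how large these diagrams can be for an arbitrary $n$-element matroid of pathwidth at most $k$. Fix $k\ge 3$ and let $c_k=2\cos\frac{\pi}{2k-1}$. Over all matroids and all orders whose initial segments have connectivity at most $k$, the maximum width is $\Theta\big(c_k^n\frac{\log\log n}{n\log n}\big)$ and the maximum size is $\Theta\big(c_k^n\frac{(\log\log n)^2}{n\log n}\big)$. Some of these matroids need size $\Omega\big(c_k^n/(n\log n)\big)$ in every order. For $k=2$, the worst-case size is $\Theta(n^2)$, even in the best order. As a consequence, for fixed $k\ge3$, the number of matroids of pathwidth at most $k$ on $n$ labeled elements is $2^{c_k^n/(\log n)^{1+o(1)}}$. We also show that, in any fixed order, the BDDs and ZDDs for a matroid without loops and coloops differ in size by a factor of at most two.

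**Keywords:** Binary decision diagram, Zero-suppressed binary decision diagram, Matroid, Pathwidth

## 1 Introduction

A *matroid* $M$ on a finite set $E$ can be specified by its family $\mathcal I(M)$ of independent sets or by its family $\mathcal B(M)$ of bases. The number of matroids is doubly exponential in $|E|$ [1, 11], so no data structure stores all of them in polynomial space. It is therefore natural to ask how much space is saved by structural restrictions.

*Binary decision diagrams* (BDDs) [4] and *zero-suppressed binary decision diagrams* (ZDDs) [15] store a set family as a directed acyclic graph that reads the elements in a fixed order. The *size* of a diagram is its number of non-terminal nodes, and its *width* is the largest number of nodes with the same label. Emoto, Iwamasa, and Minato [5] studied the four diagrams obtained by taking the BDD or the ZDD of $\mathcal I(M)$ or of $\mathcal B(M)$. We call these the *BDDs/ZDDs for $M$*.

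Their width bounds use the *connectivity function* $\lambda(X)=r(X)+r(E\setminus X)-r(M)$, where $r$ is the rank function. Call a total order on $E$ *$k$-narrow* if $\lambda(X)\le k$ for each of its initial segments $X$. The *pathwidth* [9] of $M$, normalized as in [5], is the least $k$ for which a $k$-narrow order exists. By [5, Theorem 1.5], a partition or nested matroid of pathwidth $k$ has BDDs/ZDDs of width at most $k+1$ in a suitable order.

For general matroids, no bound in terms of $k$ alone holds [7, 8]. This paper asks what pathwidth $k$ does guarantee. For $k\ge3$ and $|E|=n$, the best earlier bounds known to us place the worst-case size between $\Omega(2^{n/2}/n)$ and $O(2^n/n)$ (see Section 4.1.1). Neither bound depends on $k$.

### Our contribution

Logarithms are to base two. Asymptotic notation refers to $n\to\infty$ with $k$ fixed, and implied constants may depend on $k$.

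In Section 3, we show that the choice among the diagrams matters little. This complements the inequalities in [5, Theorem 1.3]. For general set families, the sizes of the BDD and the ZDD can differ by a factor of order $n$ [2].

**Theorem 1.1.** *Let $M$ be a matroid without loops and coloops, and fix an order. Any two of the eight BDDs/ZDDs for $M$ and its dual differ in width and in size by a factor of at most two (proved by Theorem 3.2).*

In Section 4, we determine the worst case under bounded pathwidth. Define
$$c_k:=2\cos\frac{\pi}{2k-1}.$$
Thus $c_2=1$, $c_3=(1+\sqrt5)/2$, $c_4\approx1.802$, and $c_k$ increases to $2$.

**Theorem 1.2.** *Fix $k\ge3$ and one of the four types of diagram. Over all $n$-element matroids equipped with a $k$-narrow order, the maximum width and the maximum size are, respectively,*
$$\Theta\!\left(c_k^n\,\frac{\log\log n}{n\log n}\right)\qquad\text{and}\qquad\Theta\!\left(c_k^n\,\frac{(\log\log n)^2}{n\log n}\right)$$
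*(proved by Theorems 4.6 and 4.10).*

Allowing arbitrary orders improves the worst case very little.

**Theorem 1.3.** *Fix $k\ge3$. For every large $n$, there is an $n$-element matroid of pathwidth at most $k$ whose BDDs/ZDDs have size $\Omega(c_k^n/(n\log n))$ in every order (proved by Theorem 4.9).*

Hence the worst-case size in the best order is determined up to a factor $O((\log\log n)^2)$. We do not close this last gap. For pathwidth two, the growth is polynomial and there is no gap.

**Theorem 1.4.** *In a $2$-narrow order, the BDDs/ZDDs for an $n$-element matroid have width at most $2n$ and size at most $n(n+1)$. For every large $n$, some real-representable $n$-element matroid of pathwidth at most two needs width $\Omega(n)$ and size $\Omega(n^2)$ in every order (proved by Corollary 4.3 and Theorem 4.11).*

Section 4.4 applies these results to counting matroids of bounded pathwidth.

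## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $X+e=X\cup\{e\}$, and $X-e=X\setminus\{e\}$. The norm of a matrix is its spectral norm. The adjacency matrix of a path with $m$ vertices has norm $2\cos\frac{\pi}{m+1}$.

### 2.1 Matroids

Our terminology follows Oxley [16]. Unless stated otherwise, $M$ is a matroid on $E=[n]$ with the natural order. For a *level* $i\in\{0,\dots,n\}$, let $E_i=[i]$ and $F_i=E\setminus E_i$. The minors of $M$ on $F_i$ are the matroids
$$M_i[X]:=(M/X)|F_i\qquad(X\subseteq E_i).$$
Let $\mu_i$ be their number, where minors are compared as labeled matroids. For $j\le i$, the minor $M_i[X]$ is determined by $M_j[X\cap E_j]$ and $X\setminus E_j$.

A set $X\subseteq E_i$ is *feasible* at level $i$ if $X=B\cap E_i$ for a basis $B$. Equivalently, $X$ is independent and $X\cup F_i$ is spanning. In this case, the bases of $M_i[X]$ are the sets $Y\subseteq F_i$ with $X\cup Y\in\mathcal B(M)$. Every minor on $F_i$ arises from a feasible set [16, Lemma 3.3.2].

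The *height* of a set $X$ at level $i$ is $h_i(X):=|X\cap E_i|$. The minimum and maximum heights of a basis are
$$a_i:=r(M)-r(F_i)\qquad\text{and}\qquad b_i:=r(E_i).$$
Both sequences have increments in $\{0,1\}$, and $b_i-a_i=\lambda(E_i)$. A height $t$ at level $i$ is *extreme* if $t\in\{a_i,b_i\}$ and *interior* if $a_i<t<b_i$. Levels $0$ and $n$ have no interior heights.

**Lemma 2.1.** *Let $X$ be feasible at level $i$. If $|X|=a_i$, then $M_i[X]=M|F_i$. If $|X|=b_i$, then $M_i[X]=M/E_i$.*

*Proof.* In the first case, $r(X\cup F_i)=r(X)+r(F_i)$, so contracting $X$ does not affect $M|F_i$. In the second case, $X$ spans $E_i$. ∎

As $X$ grows from $\emptyset$ to $E_i$ one element at a time, the rank of $M_i[X]$ drops by $\lambda(E_i)$ in steps of at most one. Hence, as in [7, Proposition 2.7],
$$\mu_i\ge\lambda(E_i)+1.\tag{1}$$

We also use *lattice path matroids* [3]. Prescribe a cardinality, and a lower and an upper bound on the height at each level. The subsets of $E$ meeting these requirements, if there are any, are the bases of a matroid.

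### 2.2 BDDs and ZDDs

The *residuals* of a family $\mathcal S\subseteq2^E$ at level $i<n$ are the families $\{Y\subseteq F_i:X\cup Y\in\mathcal S\}$ with $X\subseteq E_i$. The reduced diagrams of $\mathcal S$ have the following standard description [4, 15].

- The BDD has one node labeled $i+1$ for each distinct residual at level $i$ that is not invariant under $Y\mapsto Y\triangle\{i+1\}$.
- The ZDD has one node labeled $i+1$ for each distinct residual at level $i$ with a member containing $i+1$.

The number of these nodes is the *$i$th width*. Each node has two outgoing arcs, which correspond to omitting and including its label and which lead to later nodes or to one of two terminals. The labeled rooted graph determines $\mathcal S$ without reference to the order.

**Proposition 2.2.** *For $1\le s\le2^n$, at most $2^{O(sn)}$ matroids on $E$ have a BDD/ZDD of size at most $s$ in some order.*

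*Proof.* There are at most $n(s+2)^2$ choices for the label and arcs of each node. These choices, the number of nodes, the root, and the type of diagram determine the matroid. ∎

## 3 Comparison of the representations

This section reduces questions about widths to questions about $\mu_i$ and proves Theorem 1.1. The correspondence between nodes and minors is due to Sekine, Imai, and Tani [18] for graphs, and to [5, Section 4] for matroids. We need it in the following form.

**Lemma 3.1.** *Let $e=i+1$. The $i$th width is*

- *$\mu_i$, for the BDD of $\mathcal B(M)$;*
- *the number of minors on $F_i$ in which $e$ is not a loop, for either ZDD;*
- *the number of minors on $F_i$ in which $e$ is not a coloop, for the BDD of $\mathcal I(M)$.*

*Proof.* The nonempty residuals of $\mathcal B(M)$ and $\mathcal I(M)$ are the families $\mathcal B(N)$ and $\mathcal I(N)$, where $N$ is a minor on $F_i$. Each has a member containing $e$ exactly when $e$ is not a loop of $N$. The family $\mathcal B(N)$ is never invariant under toggling $e$, and $\mathcal I(N)$ is invariant exactly when $e$ is a coloop. ∎

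In particular, adding a loop to $M$ does not change the number of nodes with any other label. It also preserves $k$-narrowness. Our lower-bound constructions may therefore assume that $n$ has a convenient parity.

**Theorem 3.2.** *If $e=i+1$ is neither a loop nor a coloop of $M$, then the $i$th width of each BDD/ZDD for $M$ or $M^*$ lies between $\mu_i/2$ and $\mu_i$.*

*Proof.* Let $N=M_i[X]$ have $e$ as a loop. Choose a basis $X'$ of $X$ in $M/e$, and put $N'=M_i[X']$. Since $e$ is not a loop of $M$, the set $X'+e$ is independent. Thus $e$ is not a loop of $N'$.

The sets $X'+e$ and $X+e$ have the same closure, so $N'/e=N/e$. Hence $N$ is recovered from $N'/e$ by adding the loop $e$, and the map $N\mapsto N'$ is injective. It follows that $e$ is a loop in at most half of the minors on $F_i$.

The minors of $M^*$ on $F_i$ are the duals of those of $M$. So the same bound holds for coloops, and Lemma 3.1 completes the proof. ∎

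The factor two cannot be improved. The bases of $U_{1,n}$ have a BDD of size $2n-1$ and a ZDD of size $n$.

## 4 Widths and sizes under bounded pathwidth

Throughout this section, $k\ge2$ and $c=c_k$.

### 4.1 Upper bounds in narrow orders

#### 4.1.1 Related work

The number $\mu_i$ is bounded by a function of $\lambda(E_i)$ for matroids representable over a fixed finite field [12]. The same holds for every strongly pigeonhole class in the sense of Funk, Mayhew, and Newman [7, 8], and in particular for partition and nested matroids [5]. In contrast, even matroids of rank three have unbounded decomposition-width [8].

Spikes (see [16]) are the standard example of a large class with small connectivity. Tipless spikes on $n$ elements have pathwidth at most three, and there are at least $2^{2^{n/2-1}}$ of them. By Proposition 2.2, some need size $\Omega(2^{n/2}/n)$. The upper bound $O(2^n/n)$ holds for the BDD of any set family [13].

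Our lower bounds borrow several known ideas. Knuth [11] obtained many matroids from the subfamilies of one constant-weight code, and Graham and Sloane [10] built such codes from sums of elements. The counting argument is Shannon's [19]. The two-stage code in Theorem 4.10 is inspired by the product construction of Phelps [17]. For the upper bound, we exploit relations among neighboring non-bases, as was done for general matroid enumeration in [1].

#### 4.1.2 Walks between extreme heights

For the rest of Section 4.1, the order is $k$-narrow. By Lemma 2.1, a diagram forgets the past whenever the height becomes extreme. We therefore count the ways of avoiding extreme heights.

An *interior walk* on $[j,i]$ is a sequence $(t_j,\dots,t_i)$ with increments in $\{0,1\}$, where each $t_s$ is interior at level $s$. Let $A_s$ be the matrix whose rows and columns are the interior heights at levels $s-1$ and $s$, respectively. Its $(t,t')$ entry is $1$ if $t'-t\in\{0,1\}$, and $0$ otherwise. The entries of $A_{j+1}\cdots A_i$ count interior walks with given ends. An empty matrix has norm zero.

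**Lemma 4.1.** *We have $\|A_s\|\le c$, and there are at most $(k-1)c^{i-j}$ interior walks on $[j,i]$.*

*Proof.* Each level has at most $k-1$ interior heights. The bipartite graph of $A_s$ is a disjoint union of paths with at most $2k-2$ vertices in total, which gives the first claim. The sum of the entries of a matrix with at most $k-1$ rows and columns is at most $k-1$ times its norm, which gives the second. ∎

For each level $j$ and extreme height $t$, fix a basis of height $t$ at level $j$. Denote its parts in $E_j$ and $F_j$ by $R(j,t)$ and $R'(j,t)$. We define two families.

- $\mathcal X_i$ consists of the sets $R(j,t)\cup U$ with $j<i$ and $U\subseteq E_i\setminus E_j$ whose heights at levels $j+1,\dots,i$ are all interior.
- For an interior height $t$ at level $i$, the family $\mathcal T_{i,t}$ of *tests* consists of the sets $U\cup R'(j,t+|U|)$ with $j>i$ and $U\subseteq E_j\setminus E_i$. Here $t+h_s(U)$ must be interior for $i\le s<j$ and extreme for $s=j$.

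Members of $\mathcal X_i$ need not be feasible. Lemma 4.1 gives
$$|\mathcal X_i|\le2(k-1)\sum_{s=0}^{i-1}c^s,\qquad|\mathcal T_{i,t}|\le2(k-1)\sum_{s=0}^{n-i-1}c^s.\tag{2}$$
Call a minor on $F_i$ *interior* if its rank is $r(M)-t$ for an interior height $t$. By Lemma 2.1, at most two minors are not interior.

**Lemma 4.2.**

1. *Every interior minor on $F_i$ equals $M_i[X]$ for a feasible $X\in\mathcal X_i$.*
2. *An interior minor of rank $r(M)-t$ is determined by which members of $\mathcal T_{i,t}$ are its bases.*

*Proof.* (1) Take a feasible set $X$ giving the minor, and let $j<i$ be the last level at which its height is extreme. By Lemma 2.1, replacing $X\cap E_j$ with $R(j,h_j(X))$ preserves feasibility and the minor.

(2) Let $X$ and $X'$ be feasible sets of size $t$ whose minors agree on the tests. Let $Y$ be a basis of $M_i[X]$. Let $j>i$ be the first level after $i$ at which $X\cup Y$ has an extreme height, say $t'$, and put $U=Y\cap E_j$.

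By Lemma 2.1, the test $U\cup R'(j,t')$ is a basis of $M_i[X]$, and hence of $M_i[X']$. Thus $X'\cup U$ is feasible at level $j$. Lemma 2.1 now gives $M_j[X'\cup U]=M_j[X\cup U]$, so $Y$ is a basis of $M_i[X']$. The converse follows by symmetry. ∎

In particular, $\mu_i\le2+|\mathcal X_i|$. Since $c_2=1$, we obtain the first half of Theorem 1.4.

**Corollary 4.3.** *In a $2$-narrow order, $\mu_i\le2i+2$. Hence each BDD/ZDD has width at most $2n$ and size at most $n(n+1)$.*

#### 4.1.3 Proof of the upper bounds in Theorem 1.2

Let $k\ge3$. To obtain the logarithmic factors, we group the members of $\mathcal X_i$ so that different minors in one group fail different tests.

A *pencil* at level $i$ is a family $\{I+y:y\in W\}$, together with levels $j\le j'\le i$, such that
$$I\subseteq E_i,\qquad W\subseteq E_j\setminus I,\qquad h_j(I)=a_j,\qquad h_{j'}(I)=b_{j'}-2.$$
Its *signature* is $(j,j',|I|,I\cap F_j)$. A set $Y\subseteq F_i$ of size $r(M)-|I|-1$ is *admissible* if $(I\cap F_j)\cup Y$ is independent and $E_{j'}\cup I\cup Y$ is spanning. Admissibility depends only on the signature. If $I+y$ is feasible, then every basis of $M_i[I+y]$ is admissible.

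**Lemma 4.4.** *Let $I+y$ and $I+y'$ be feasible members of a pencil with $M_i[I+y]\ne M_i[I+y']$. Then each admissible set $Y$ is a basis of at least one of these two minors.*

*Proof.* We first show that $J=I\cap E_j$ is feasible at level $j$. It is independent, so suppose that $J\cup F_j$ is not spanning. Adding either $y$ or $y'$ makes it spanning, so neither element lies in its closure. Then $M_j[J+y]=M_j[J]=M_j[J+y']$, and the two minors at level $i$ coincide, a contradiction.

Thus $J$ is feasible, and $M_j[J]=M|F_j$ by Lemma 2.1. Since $(I\cap F_j)\cup Y$ is independent, so is $I\cup Y$.

Next let $J'=I\cap E_{j'}$. If $J'+y+y'$ were dependent, then the independent sets $J'+y$ and $J'+y'$ would have the same closure, and the two minors would again coincide. So $J'+y+y'$ is independent. It has size $b_{j'}$ and therefore spans $E_{j'}$. By admissibility, $(I\cup Y)+y+y'$ is spanning.

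As $I\cup Y$ is independent of size $r(M)-1$, one of $y,y'$ extends it to a basis of $M$. ∎

**Lemma 4.5.** *There are integers $q=\Theta(\log n)$ and $L=o(n)$ such that the following holds for large $n$ and all $i\ge n/2$. All but $O(c^n/n^2)$ members of $\mathcal X_i$ can be partitioned into pencils of size $q$, each with $j\ge i-L$.*

*Proof.* Let $q$ be the largest integer such that $\ell:=2q+6k$ satisfies $c^\ell\le n^{1/4}$. Put $L=\ell\lfloor\sqrt n\rfloor$, and divide $[i-L,i]$ into $\lfloor\sqrt n\rfloor$ *blocks* of $\ell$ steps. A block is *regular* if $\lambda(E_s)=k$ at all its levels, including both ends, and the increments of $a_s$ alternate between $0$ and $1$.

*Irregular blocks.* We claim that the product of the matrices $A_s$ over such a block has norm at most $\theta c^\ell$, where $\theta<1$ depends only on $k$.

If some level has connectivity less than $k$, then the graph of one factor has at most $2k-3$ vertices. That factor has norm at most $2\cos\frac{\pi}{2k-2}<c$.

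Otherwise, let $D$ be the $(k-1)\times(k-1)$ matrix with ones on the diagonal and superdiagonal and zeros elsewhere. Each factor is $D$ or $D^{\mathsf T}$, according to the increment of $a_s$, and two consecutive factors are equal. So it suffices to show that $\|D^2\|<c^2$. By the Perron–Frobenius theorem, the largest eigenvalue $c^2$ of $D^{\mathsf T}D$ is simple. If $\|D^2x\|=c^2$ for a unit vector $x$, then both $x$ and $Dx$ lie in its eigenspace, so $Dx=\pm cx$. This is impossible, because the only eigenvalue of $D$ is $1$ and $c>1$.

*Regular blocks.* Here $2a_s-s$ alternates between two values $d$ and $d+1$. Assign to height $t$ at level $s$ the *position* $2t-s-d-2$. Interior walks become walks with steps $\pm1$ on $\{0,\dots,2k-3\}$, where a step $+$ includes the current element. Position $0$ has height $a_s+1$, and position $2k-3$ has height $b_s-1$.

For each possible pair of initial and final positions, define $q$ *special* walks, indexed by $g\in[q]$, as follows.

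1. Descend to position $0$.
2. Follow the steps $(+-)^{g-1}(++)(+-)^{q-g}$, which end at position $2$.
3. Descend to $0$, reaching it at a level $j$. Then ascend to $2k-3$, reaching it at a level $j'$.
4. Go straight to the final position, and use the remaining steps to oscillate in a fixed way.

Part 2 stays in $\{0,1,2,3\}$, which is allowed since $k\ge3$. The prescribed moves take at most $\ell$ steps. The number of remaining steps is even, because $\ell$ is even and the two end positions have the same parity.

Each entry of the product matrix of the block is at most $c^\ell$ and counts at least one special walk. Removing the special walks therefore multiplies each entry by at most $1-c^{-\ell}$. The resulting nonnegative matrix has norm at most $(1-c^{-\ell})c^\ell$. For large $n$, this bound also holds for irregular blocks, which have no special walks.

*The partition.* Only $2^{o(n)}$ members of $\mathcal X_i$ have their last extreme height at a level at least $i-L$. Every other member consists of a member of $\mathcal X_{i-L}$ followed by an interior walk on $[i-L,i]$. The number of these that are special in no block is
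$$O\big(c^i(1-c^{-\ell})^{\lfloor\sqrt n\rfloor}\big)=O(c^n/n^2).$$

Partition the remaining sets by varying $g$ in the first block where they are special. This leaves all other blocks unchanged, so each class has exactly $q$ members. The words in part 2 arise from $(+-)^q$ by turning one minus into a plus. Hence a class has the form $\{I+y:y\in W\}$ with $W\subseteq E_j\setminus I$. Its members have heights $a_j+1$ and $b_{j'}-1$ at levels $j$ and $j'$, so it is a pencil. ∎

**Theorem 4.6.** *For fixed $k\ge3$, every $k$-narrow order satisfies*
$$\max_i\mu_i=O\!\left(c^n\frac{\log\log n}{n\log n}\right),\qquad\sum_i\mu_i=O\!\left(c^n\frac{(\log\log n)^2}{n\log n}\right).$$

*Proof.* By (2), we have $|\mathcal X_i|=O(c^i)$ and $|\mathcal T_{i,t}|\le P_i:=Cc^{n-i}$ for a constant $C$.

At the levels with $P_i\ge n\log n$, the bounds $\mu_i=O(c^i)$ sum to $O(c^n/(n\log n))$. At the levels with $P_i\le n/2$, Lemma 4.2(2) gives $\mu_i\le2+k2^{n/2}$. These levels are negligible because $c\ge c_3>\sqrt2$.

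There remain $O(\log\log n)$ levels, each with $i=n-O(\log n)$. It suffices to prove the first bound at each of them.

Choose one feasible representative in $\mathcal X_i$ for every interior minor, and apply Lemma 4.5. We may ignore the $O(c^n/n^2)$ minors whose representatives lie in no pencil. For each other interior minor $N$, let $\mathcal D(N)$ be the set of tests of the appropriate size that are admissible for its pencil but are not bases of $N$. Put $\tau=\lfloor n/(2\log\log n)\rfloor$.

By Lemma 4.2(2), the minor $N$ is determined by $\mathcal D(N)$ and the signature of its pencil. Since $j\ge i-L$, there are $2^{o(n)}$ signatures. Thus the number of minors with $|\mathcal D(N)|\le\tau$ is at most
$$2^{o(n)}(eP_i/\tau)^\tau\le2^{n/2+o(n)},$$
which is again negligible.

By Lemma 4.4, the sets $\mathcal D(N)$ belonging to one pencil are pairwise disjoint. Each pencil therefore accounts for at most $P_i/\tau$ minors with $|\mathcal D(N)|>\tau$. The total number of such minors is at most
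$$\frac{|\mathcal X_i|}{q}\cdot\frac{P_i}{\tau}=O\!\left(c^n\frac{\log\log n}{n\log n}\right).\qquad∎$$

By Lemma 3.1, this proves the upper bounds in Theorem 1.2.

### 4.2 Lower bounds for $k\ge3$

Let $k\ge3$. In this subsection, the *position* of a set $X\subseteq[m]$ at level $s$ is $2h_s(X)-s$. For even $m$, call $X$ *central* if $|X|=m/2$ and all its positions lie in $\{0,\dots,2k-3\}$.

Two sets are *adjacent* if they have the form $X$ and $X-x+y$ with $x\in X$ and $y\notin X$. We call $|x-y|$ the *length* of this exchange. A family is *stable* if no two of its members are adjacent. We write $\Sigma(X)=\sum_{x\in X}x$.

For even $n$, let $\mathcal L$ consist of the $n/2$-subsets of $[n]$ whose positions all lie in $\{-2,\dots,2k-1\}$. It is the family of bases of a lattice path matroid. The next lemma reverses circuit-hyperplane relaxation (compare the free bases of [6]).

**Lemma 4.7.** *Let $n\ge4$ be even, and let $\mathcal K$ be a nonempty stable family of central subsets of $[n]$. Then $\mathcal L\setminus\mathcal K$ is the family of bases of a matroid $M_{\mathcal K}$ without loops and coloops. The natural order is $k$-narrow for $M_{\mathcal K}$.*

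*Proof.* An exchange changes each position by at most two. Hence every set adjacent to a member of $\mathcal K$ lies in $\mathcal L\setminus\mathcal K$. Every element belongs to some such set and is missing from another.

Let $B_1,B_2\in\mathcal L\setminus\mathcal K$ and $x\in B_1\setminus B_2$. There is $y\in B_2\setminus B_1$ with $H=B_1-x+y\in\mathcal L$. If $H\in\mathcal K$, then $H\ne B_2$, so $B_2\setminus B_1$ contains an element $y'\ne y$. The set $B_1-x+y'$ is adjacent to $H$ and thus lies in $\mathcal L\setminus\mathcal K$. This proves the exchange axiom.

At each level, parity leaves at most $k+1$ allowed positions, corresponding to consecutive heights. So $b_i-a_i\le k$. ∎

**Lemma 4.8.** *There is a constant $C$ such that, with $d(m)=\lceil C\log m\rceil$, the following holds for all large even $m$. There is a family $\mathcal W_m$ of $\Theta(c^m)$ central subsets of $[m]$ in which every exchange between two members has length less than $d(m)$.*

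*Proof.* Central sets correspond to closed walks of length $m$ from an end of the path with $2k-2$ vertices. Since $m$ is even, the spectral decomposition of the path shows that there are $\Theta(c^m)$ of them.

Put $d=d(m)$. Let $\mathcal W_m$ consist of the central sets that visit both $0$ and $2k-3$ within every $d$ consecutive levels. Deleting an end of the path reduces its norm to $c'=2\cos\frac{\pi}{2k-2}<c$. So at most $2(m+1)c^m(c'/c)^{d-1}$ central sets are excluded, which is $o(c^m)$ if $C$ is large.

If two members differ by an exchange of length at least $d$, then one lies two positions above the other at $d$ consecutive levels. The lower one visits $2k-3$ there, so the upper one is not central, a contradiction. ∎

**Theorem 4.9.** *For fixed $k\ge3$ and large $n$, some $n$-element matroid of pathwidth at most $k$ has BDDs/ZDDs of size $\Omega(c^n/(n\log n))$ in every order.*

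*Proof.* We may assume that $n$ is even. By Lemma 4.8, the members of $\mathcal W_n$ with a given value of $\Sigma$ modulo $d(n)$ form a stable family. One of these families has size $\Omega(c^n/\log n)$. By Lemma 4.7, its nonempty subfamilies give
$$2^{\Omega(c^n/\log n)}\tag{3}$$
distinct matroids of pathwidth at most $k$. Proposition 2.2 completes the proof. ∎

To match Theorem 4.6, we need two further factors of $\log\log n$. The first comes from making the excluded bases look random on the last elements. The second comes from keeping the resulting minors distinct over $\Theta(\log\log n)$ levels.

**Theorem 4.10.** *For fixed $k\ge3$ and large even $n$, there is a nonempty stable family $\mathcal K$ of central sets such that $M_{\mathcal K}$ has $\Omega\big(c^n\frac{\log\log n}{n\log n}\big)$ minors at each of $\Omega(\log\log n)$ levels.*

*Proof.* Put
$$d=d(n),\qquad v=\lceil(\log n)^{1/3}\rceil,\qquad u=4\lceil d/v^2\rceil,\qquad\tau=\left\lceil\frac{3n}{\log(u/2)}\right\rceil.$$
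Then $uv^2=\Theta(\log n)$ and $\tau=\Theta(n/\log\log n)$. By Lemma 4.8, we can choose even integers $z$ and $m$ with
$$|\mathcal W_z|\ge v,\quad c^z=\Theta(v),\qquad|\mathcal W_m|\ge4uv\tau,\quad c^m=\Theta(uv\tau).$$
Let $i=n-z-m$. We have $z=\Theta(\log\log n)$, $m=\Theta(\log n)$, and
$$|\mathcal W_i|=\Theta\!\left(\frac{c^n}{uv^2\tau}\right)=\Theta\!\left(c^n\frac{\log\log n}{n\log n}\right).\tag{4}$$

*Construction.* Fix distinct $Z_1,\dots,Z_v\in\mathcal W_z$. Since $d(m)\le v$ for large $n$, the residues of $\Sigma$ modulo $v$ partition $\mathcal W_m$ into $v$ stable families. Cut these into pieces of size $2u\tau$, which leaves fewer than $2uv\tau$ sets unused. We obtain at least $v$ pairwise disjoint stable families $\mathcal Y_1,\dots,\mathcal Y_v$, each of size $2u\tau$.

Fix a bijection between the residues modulo $v^2$ and $[v]^2$. For $X\in\mathcal W_i$, let $(\alpha(X),\beta(X))$ be the pair corresponding to $\Sigma(X)$.

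Call a map $w\colon[i]\to\mathbb Z_u$ *proper* if $w(x)\ne w(y)$ whenever $0<|x-y|<d$ and $v^2$ divides $x-y$. Each element is involved in at most $u/2$ of these constraints, so proper maps exist. In a uniformly random proper map, conditional on all other values, $w(x)$ is uniform on at least $u/2$ residues. Write $w(X)=\sum_{x\in X}w(x)$. Conditioning on all values except that at one element of $X\triangle X'$ gives
$$\Pr[w(X)=w(X')]\le2/u\qquad(X\ne X').\tag{5}$$

For every $Y\in\mathcal Y_1\cup\dots\cup\mathcal Y_v$, choose a uniform proper map $w_Y$ and a uniform residue $\rho_Y\in\mathbb Z_u$, all independently. Define
$$\mathcal D_X=\{Y\in\mathcal Y_{\beta(X)}:w_Y(X)=\rho_Y\},\qquad\mathcal K=\{X\cdot Z_{\alpha(X)}\cdot Y:X\in\mathcal W_i,\ Y\in\mathcal D_X\},$$
where the dot denotes concatenation of characteristic vectors. All members of $\mathcal K$ are central.

*Stability.* The three parts of a member of $\mathcal K$ have fixed cardinalities, so adjacent members would differ in exactly one part. If they have the same first part $X$, then their middle parts agree and their last parts lie in the stable family $\mathcal Y_{\beta(X)}$, which is impossible.

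Otherwise, their first parts $X,X'$ are adjacent, and they share the middle part and the last part $Y$. Then $\alpha(X)=\alpha(X')$ and $\beta(X)=\beta(X')$. The length of the exchange is thus divisible by $v^2$, and it is less than $d$. This gives $w_Y(X)\ne w_Y(X')$, although both equal $\rho_Y$. So $\mathcal K$ is stable.

*Distinctness.* Call $X$ *rich* if $|\mathcal D_X|\ge\tau$. The size of $\mathcal D_X$ is binomial with mean $2\tau$. By Chebyshev's inequality, $X$ is rich with probability at least $1-2/\tau$. By Markov's inequality, at least half of $\mathcal W_i$ is rich with probability $1-o(1)$.

Fix $X\ne X'$ and condition on $\mathcal D_X$. Since the residues $\rho_Y$ are uniform and independent, the maps $w_Y$ remain uniform and independent. If $\mathcal D_{X'}=\mathcal D_X$, then $w_Y(X')=w_Y(X)$ for every $Y\in\mathcal D_X$. When $X$ is rich, (5) bounds the conditional probability of this event by $(2/u)^\tau\le8^{-n}$.

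There are at most $4^n$ pairs $X,X'$. We can therefore fix an outcome in which at least half of $\mathcal W_i$ is rich and the families $\mathcal D_X$ of the rich sets are pairwise distinct.

*Minors.* Let $i\le s\le i+z$. For a rich set $X$, put $\widetilde X=(X\cdot Z_{\alpha(X)})\cap E_s$. This set is feasible in $M_{\mathcal K}$, because $X\cdot Z_{\alpha(X)}\cdot Y$ is a basis for each $Y\in\mathcal W_m\setminus\mathcal Y_{\beta(X)}$.

The completions of $\widetilde X$ to a member of $\mathcal L$ depend only on $|\widetilde X|$. The bases of its minor are these completions, except for those consisting of the remainder of $Z_{\alpha(X)}$ followed by a member of $\mathcal D_X$. The rank of the minor determines $|\widetilde X|$, so the minor determines $\mathcal D_X$. Hence distinct rich sets give distinct minors at each of the $z+1$ levels $s$, and (4) completes the proof. ∎

Theorems 3.2, 4.6, and 4.10, together with Lemma 4.7, establish Theorem 1.2.

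### 4.3 Lower bound for $k=2$

We now show that Corollary 4.3 is tight up to constant factors, whichever order is used. The example is a lift of the cycle matroid of a fan.

**Theorem 4.11.** *For large $n$, some real-representable $n$-element matroid of pathwidth at most two has the following property. In every order, each of its BDDs/ZDDs has $\Omega(n)$ levels of width $\Omega(n)$.*

*Proof.* We may assume that $n=2p-1$. Let $v_1,\dots,v_p,w$ be a basis of $\mathbb R^{p+1}$. For a nonconstant map $g\colon[p]\to[p]$, let $M$ be the matroid of the vectors
$$x_j=v_j+g(j)w\quad(1\le j\le p),\qquad z_j=v_j-v_{j+1}\quad(1\le j<p).$$
Let $G$ be the matroid obtained by setting $w=0$. Then $r_G(A)\le r_M(A)\le r_G(A)+1$ for every set $A$, and $r(M)=r(G)+1$. Hence $|\lambda_M(A)-\lambda_G(A)|\le1$.

In the order $x_1,z_1,x_2,\dots,z_{p-1},x_p$, the spans in $G$ of an initial segment and its complement meet in dimension at most one. So this order is $2$-narrow for $M$.

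Now take any order and an initial segment $S$, and let $\mu$ be the number of minors on its complement. Put $U=\{j:x_j\in S\}$. Let $\sigma(U)$ count the indices $j<p$ for which exactly one of $j,j+1$ lies in $U$. Let $\kappa(U)$ count the values that $g$ takes both on $U$ and outside $U$. We claim that
$$\mu\ge\max\{\sigma(U)/2,\ \kappa(U)\}.\tag{6}$$

At least half of the indices counted by $\sigma(U)$ have the same parity. For each of them, the triangle $\{x_j,z_j,x_{j+1}\}$ of $G$ meets both $S$ and its complement, so one of its vectors lies in the spans of both sides. These triangles use disjoint sets of coordinates. Hence $\lambda_G(S)\ge\sigma(U)/2$, and (1) gives $\mu\ge\lambda_M(S)+1\ge\sigma(U)/2$.

Let $Z=\{z_1,\dots,z_{p-1}\}$. Each set $Z+x_j$ is independent in $M$. For $j\ne j'$, the set $Z+x_j+x_{j'}$ is dependent exactly when $g(j)=g(j')$. For each value $\gamma$ counted by $\kappa(U)$, choose $j\in U$ and $j'\notin U$ with that value, and put
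$$X_\gamma=(Z\cap S)+x_j,\qquad Y_\gamma=(Z\setminus S)+x_{j'}.$$
Then $Y_\gamma$ is dependent in $M/X_{\gamma'}$ exactly when $\gamma=\gamma'$. The sets $X_\gamma$ thus give distinct minors, proving (6).

Call $U\subseteq[p]$ *balanced* if $p/3\le|U|\le2p/3$, and choose $g$ uniformly at random. For a fixed balanced $U$, the expectation of $\kappa(U)$ is at least $(1-e^{-1/3})^2p\ge0.08p$. Changing one value of $g$ changes $\kappa(U)$ by at most one. The bounded differences inequality [14] gives
$$\Pr[\kappa(U)\le0.04p]\le e^{-2(0.04p)^2/p}=e^{-0.0032p}.$$
For a small constant $\delta>0$ and large $p$, the number of sets $U$ with $\sigma(U)\le\delta p$ is at most $2\sum_{s\le\delta p}\binom{p-1}{s}\le e^{0.003p}$. So we can fix $g$ such that every balanced $U$ satisfies $\sigma(U)>\delta p$ or $\kappa(U)>0.04p$.

Taking $U$ to be an interval shows that $g$ has at least three values. In particular, $g$ is nonconstant, and no $x_j$ is a loop or a coloop. In every order, there are $\Omega(p)$ levels at which $U$ is balanced and the next element is some $x_j$. By (6) and Theorem 3.2, each of these levels has width $\Omega(p)$. ∎

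Corollary 4.3 and Theorem 4.11 establish Theorem 1.4.

### 4.4 Application: counting matroids of bounded pathwidth

The number $m_n$ of all matroids on $[n]$ satisfies $\log\log m_n=n-\frac32\log n+O(1)$ [1, 11]. Our bounds give an analogue for the number $m_{n,k}$ of matroids on $[n]$ with pathwidth at most $k$.

**Corollary 4.12.** *For fixed $k\ge3$,*
$$\log\log m_{n,k}=n\log\!\left(2\cos\frac{\pi}{2k-1}\right)-\log\log n+O(\log\log\log n).$$

*Proof.* By (3), we have $\log m_{n,k}=\Omega(c^n/\log n)$. Theorem 4.6 and Proposition 2.2 give $\log m_{n,k}=O(c^n(\log\log n)^2/\log n)$. ∎

A node of a diagram can be stored in $O(n)$ bits. Hence, for fixed $k\ge3$, BDDs/ZDDs in a $k$-narrow order store matroids of pathwidth at most $k$ within a factor $O((\log\log n)^2)$ of the worst-case space that any encoding of this class requires.
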